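\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\title{Convergence in inhomogeneous consensus processes:\\ an exact criterion, and undecidability under fair switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Const}{\operatorname{Const}}
\newcommand{\minp}{\operatorname{min}^{+}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Stwo}{\mathsf{\Sigma}^0_2}
\newcommand{\Ptwo}{\mathsf{\Pi}^0_2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We characterize the sets of row-stochastic matrices, with positive entries bounded away from zero, all of whose backward products converge. The limits may have any rank. Close the set under products and limits of powers. Then convergence holds if and only if every vector fixed by a product of two matrices of this closure is fixed by both. For finite sets the criterion is decidable. The problem is PSPACE-complete, already for positive diagonals.

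We then ask whether consensus is reached whenever each matrix is used infinitely often. For positive diagonals this is decidable for two matrices and undecidable, in fact $\Stwo$-complete, for three. For every computable growth rate there are three such matrices which reach consensus whenever the intercommunication intervals grow at that rate, but which can fail to converge when the intervals are unrestricted.
\end{abstract}

\section{Introduction}

Each of $n$ persons holds an opinion, a real number, and repeatedly replaces it by a weighted mean of the opinions in the group \cite{DeGroot}. Suppose that the weights may change from step to step within some admissible set. The group may then reach consensus, settle into several factions, or never come to rest. Which admissible sets rule out the last possibility?

Lorenz \cite{Lorenz2006} studied these processes for persons with some self-confidence. He asked which properties of the single matrices ensure convergence, and how fast the intercommunication intervals may grow. He ended with the hope that the joint spectral radius and coefficients of ergodicity together would give a full characterization of convergence and consensus.

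Several sufficient conditions are known for positive diagonals and positive weights bounded away from zero. Among them are type-symmetry \cite{Lorenz2005,Moreau,BHOT}, cut-balance \cite{HT}, rooted graphs \cite{CMA} and mixed forms \cite{CB}. Another is connectivity over intervals which grow at most like a small multiple of the logarithm \cite{OPS}, which improves the $\log\log$ rate in \cite{Lorenz2006}. The survey \cite{PCC} describes the gap that remains between necessary and sufficient conditions.

Exact conditions are known if every product is required to reach consensus \cite{Wolfowitz,Paz,BO}. Blondel and Olshevsky \cite{BO} show that this property is decidable and NP-hard. With positive diagonals it just says that each graph is rooted \cite{CFN}. Convergence to arbitrary limits is the left convergence property (LCP) of Daubechies and Lagarias \cite{DL}. Their characterizations concern matrices which all have the same fixed vectors and, for stochastic matrices, limits of rank one. So they do not cover even the type-symmetric case. Vladimirov, Elsner and Beyn \cite{VEB} proved that a finite set is LCP if and only if it is paracontracting in some norm, but this is not a finite test. For general matrices even the boundedness of products is undecidable \cite{BT}.

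We give the full characterization of LCP sets of row-stochastic matrices with positive entries bounded away from zero (theorem \ref{thm:conv}), and we determine its complexity (theorem \ref{thm:pspace}). We then show that no such finite test exists for consensus when each matrix is only known to recur (theorem \ref{thm:fair}).

Some of our tools come from probabilistic automata. The zero patterns of our closure are those of the Markov monoid of Fijalkow, Gimbert, Kelmendi and Oualhadj \cite{FGKO}. They use it, with Simon's factorization theorem \cite{Simon}, to decide the value 1 problem for leaktight automata. The search for idempotent factors and the use of a bound on nesting depth follow that work. In our setting both are controlled by the spaces of fixed vectors. The undecidability proof starts from the general value 1 problem \cite{GO,CSV}.

\section{Consensus Processes}

Let $\Sigma$ be a nonempty set of row-stochastic $n\times n$ matrices, and $\Sigma^+$ the set of their finite nonempty products. A sequence $A(0),A(1),\dots$ in $\Sigma$ has the \emph{backward accumulations} $A(t,s):=A(t-1)\cdots A(s)$ and defines the processes $x(t)=A(t,0)x(0)$. The set $\Sigma$ is \emph{LCP} if $A(t,0)$ converges for every sequence. A sequence \emph{reaches consensus} if $A(t,0)$ converges to a matrix with equal rows.

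We write $\minp A$ for the smallest positive entry of $A$. Throughout we assume that there is a $\delta>0$ with
\begin{equation}\label{eq:delta}
\minp A\ge\delta\qquad\text{for all }A\in\Sigma .
\end{equation}
Finite sets satisfy this. Positive diagonals are assumed only where we say so. We use the maximum norm, in which row-stochastic matrices are nonexpansive. Inequalities between matrices are meant entrywise.

A nonnegative matrix $M$ has an \emph{arc} $i\to j$ if $M_{ij}>0$. An arc $i\to i$ is a \emph{loop}. Matrices with the same arcs have the same \emph{type}, written $M\sim N$. An index $i$ is \emph{essential} if there is a path back to $i$ from every index that $i$ can reach. Mutual reachability divides the essential indices into \emph{essential classes}, and $g(M)$ is their number. Put $\Fix M:=\{x\in\R^n : Mx=x\}$.

We use two standard facts about a row-stochastic $M$. The first is
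\begin{equation}\label{eq:dim}
\dim\Fix M=g(M).
\end{equation}
The second is the simplest bound on the coefficient of ergodicity. If all entries in some column of $M$ are at least $\gamma$, then $M$ multiplies the range $\max_i x_i-\min_i x_i$ by at most $1-\gamma$. So a sequence reaches consensus if it contains accumulations over disjoint intervals with such bounds $\gamma_1,\gamma_2,\dots$ and $\sum\gamma_i=\infty$. We call this the \emph{column test}.

Section \ref{sec:limits} states the criterion. Section \ref{sec:jsr} derives a bound on a joint spectral radius from it, and section \ref{sec:conv} proves the convergence theorem. Section \ref{sec:cost} treats the complexity and section \ref{sec:disc} the intercommunication intervals.

\section{Iterated limits}\label{sec:limits}

Call a row-stochastic matrix $M$ \emph{saturated} if $M^2\sim M$. Every row-stochastic matrix has a saturated power, because the types form a finite semigroup. In a saturated matrix every path can be replaced by one arc, so the diagonal blocks of the essential classes are positive. Hence $M^\infty:=\lim_k M^k$ exists, and
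\begin{equation}\label{eq:sharp}
(M^\infty)_{ij}>0\iff M_{ij}>0\text{ and $j$ is essential for $M$.}
\end{equation}
The columns of $M^\infty$ lie in $\Fix M$, and $\Fix M^\infty=\Fix M$.

Let $\Sigma^\sharp$ be the smallest set which contains $\Sigma$, is closed under products, and contains $M^\infty$ for each of its saturated elements $M$. We call its elements \emph{iterated limits}. Our criterion is
\begin{equation}\label{eq:crit}
\Fix(MN)=\Fix M\cap\Fix N\qquad\text{for all }M,N\in\Sigma^\sharp. \tag{$*$}
\end{equation}

Each iterated limit is the value of a finite \emph{expression} such as $(AB^\infty)^\infty C$. The matrices of $\Sigma$ in it are its \emph{letters}. We use the same symbol $\xi$ for an expression and its value, and write $F(\xi)$ for the space of vectors fixed by all its letters. Induction on the expression shows that $F(\xi)\subseteq\Fix\xi$, and that $\xi$ is a limit of finite products, each of which uses exactly the letters of $\xi$.

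\begin{proposition}\label{prop:type}
Condition \eqref{eq:crit} holds if and only if $g(\xi)=\dim F(\xi)$ for every expression $\xi$. In that case iterated limits of the same type have the same fixed vectors.
\end{proposition}

\begin{proof}
By \eqref{eq:dim} the equation says that $\Fix\xi=F(\xi)$. This follows from \eqref{eq:crit} by induction. It implies \eqref{eq:crit} because $F(\xi\eta)=F(\xi)\cap F(\eta)$.

Now assume \eqref{eq:crit} and let $M\sim N$. Then $MN\sim M^2$, and so
\[
\dim(\Fix M\cap\Fix N)=g(MN)=g(M^2)=\dim\Fix M .
\]
Thus $\Fix M\subseteq\Fix N$, and equality follows by symmetry.
\end{proof}

For finite $\Sigma$ this is a finite test. There are finitely many pairs consisting of a type and a set of letters. Those that belong to expressions are generated by Boolean matrix multiplication and rule \eqref{eq:sharp}. No limit has to be computed.

It is not enough to test finite products. Take three persons on a circle, and let $A_i$ move person $i$ halfway to person $i+1$ (mod 3) while the others stay. All $M,N\in\Sigma^+$ satisfy the equation in \eqref{eq:crit}. But $A_1^\infty A_3^\infty A_2^\infty$ exchanges the opinions of persons 1 and 3. Its square has two essential classes, while its letters together fix only the multiples of the all-ones vector $\one$.

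\section{The joint spectral radius}\label{sec:jsr}

In \cite{Lorenz2006} convergence is derived from lower bounds on the positive minimum of accumulations. Such a bound cannot be uniform in general: it fails for the powers of a single matrix with a positive diagonal and an inessential index. We ask instead for a lower bound on enough of the entries.

Let $W\in\Sigma^+$ and $0<c\le1$. A \emph{$c$-anchor} of $W$ is a matrix $R\in\Sigma^\sharp$ with
\[
\Fix R=\Fix W\qquad\text{and}\qquad W_{ij}\ge c\ \text{ whenever }R_{ij}>0 .
\]
In particular $W\ge cR$. Under \eqref{eq:crit}, a $c$-anchor of $W$ times a $c'$-anchor of $W'$ is a $cc'$-anchor of $WW'$.

A \emph{round} for a subspace $F$ is a product $A_l\cdots A_1$ of matrices from $\Sigma$ with $\bigcap_j\Fix A_j=F$. Rounds may be arbitrarily long.

\begin{proposition}\label{prop:anchor}
Assume \eqref{eq:crit}. Then there are $c>0$ and $K\in\N$ such that every $W\in\Sigma^+$ has a $c$-anchor, and every product of $K$ rounds for a subspace $F$ has a $c$-anchor whose columns lie in $F$.
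\end{proposition}

\begin{proof}
For each saturated type occurring in $\Sigma^\sharp$ fix a representative $N\in\Sigma^\sharp$. Let $\beta>0$ be the least of the finitely many numbers $\minp N^\infty$.

Choose $K$ such that for any row-stochastic $R_1,\dots,R_K$ some product $R_b\cdots R_{a+1}$ with $0\le a<b\le K$ is saturated. Such a $K$ exists by Ramsey's theorem: colour the pair $\{a,b\}$ by the type of this product and take a monochromatic triangle.

\emph{Claim.} Let $V_1,\dots,V_K$ be rounds for $F$ with $\gamma$-anchors $R_1,\dots,R_K$. Let $U\in\Sigma^+\cup\{I\}$ fix all vectors of $F$. Then $UV_K\cdots V_1$ has a $\beta\gamma^K$-anchor with columns in $F$.

To prove the claim, choose $a<b$ as above and let $N$ represent the type of $R_b\cdots R_{a+1}$. By \eqref{eq:crit} and proposition \ref{prop:type} we have $\Fix N=F$. So the columns of $N^\infty$ lie in $F$. Every arc of $N^\infty$ is an arc of $R_b\cdots R_{a+1}$, which gives $V_b\cdots V_{a+1}\ge\gamma^{b-a}N^\infty$. The matrix $U':=UV_K\cdots V_{b+1}$ fixes the columns of $N^\infty$. Therefore
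\[
U'V_b\cdots V_{a+1}\ \ge\ \gamma^{b-a}\,U'N^\infty\ =\ \gamma^{b-a}N^\infty ,
\]
however long the product $U'$ is. Both sides have the fixed space $F$ once the scalar is dropped, so $N^\infty$ is a $\beta\gamma^{b-a}$-anchor of the left side. Hence $N^\infty R_a\cdots R_1$ is a $\beta\gamma^b$-anchor of $UV_K\cdots V_1$. Its columns lie in $F$, and the claim is proved.

Put $c_{n+1}:=1$ and $c_d:=\beta(\delta c_{d+1})^K$. We show by downward induction on $d$ that every $W\in\Sigma^+$ with $\dim\Fix W\ge d$ has a $c_d$-anchor. For $d=n+1$ there is nothing to show.

Let $F:=\Fix W$ have dimension $d$. By \eqref{eq:crit} it is the common fixed space of the factors of $W$. Read these from right to left, and cut as soon as the factors read since the last cut form a round for $F$. This gives $W=UV_k\cdots V_1$. The remainder $U$ is empty or has a fixed space of dimension greater than $d$. The same holds for each $V_j$ without its leftmost factor. That factor is a $\delta$-anchor of itself by \eqref{eq:delta}. So all $V_j$, and $U$ if it is not empty, have $\delta c_{d+1}$-anchors. If $k<K$ we multiply them. If $k\ge K$ we apply the claim, with $UV_k\cdots V_{K+1}$ in place of $U$. In both cases we get a $c_d$-anchor.

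Thus every product has a $c_1$-anchor. One more use of the claim gives the proposition with $c:=\beta c_1^K$.
\end{proof}

Rounds for $F$ act on the quotient $\R^n/F$, normed by the distance to $F$. Let $\|\cdot\|_F$ be the operator norm, and let
\[
\hat\rho_F:=\limsup_{k\to\infty}\ \sup\{\|V_k\cdots V_1\|_F^{1/k} : V_1,\dots,V_k\text{ rounds for }F\}
\]
be their joint spectral radius. Passing to a quotient is the idea used in \cite{DL,BHOT,Lorenz2006}. Here the subspace depends on the matrices in use, and it also prescribes the opinions of the inessential persons.

\begin{proposition}\label{prop:jsr}
Assume \eqref{eq:crit}. Then $\hat\rho_F\le(1-c)^{1/K}$ for every $F$ that has a round.
\end{proposition}

\begin{proof}
Let $W$ be a product of $K$ rounds for $F$, and $R$ a $c$-anchor with columns in $F$. For $x\in\R^n$ and $h\in F$ we have
\[
Wx=h+cR(x-h)+(W-cR)(x-h).
\]
The first two terms lie in $F$. The matrix $W-cR$ is nonnegative with row sums $1-c$, so the last term has norm at most $(1-c)\|x-h\|$. Hence $\|W\|_F\le1-c$. Single rounds have norm at most 1, and the bound follows.
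\end{proof}

\section{Convergence}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Let $\Sigma$ be a finite or infinite set of row-stochastic matrices satisfying \eqref{eq:delta}. The following are equivalent.
\begin{enumerate}
\item[(i)] Every infinite backward product of matrices from $\Sigma$ converges.
\item[(ii)] $\Fix(MN)=\Fix M\cap\Fix N$ for all $M,N\in\Sigma^\sharp$.
\item[(iii)] $\hat\rho_F<1$ for every subspace $F$ that has a round.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Let $\xi$ be an expression, $x\in\Fix\xi$ and $\eps>0$. Choose products $W_1,W_2,\dots$, each using exactly the letters of $\xi$, with $\|W_kx-x\|\le\eps2^{-k}$. Then $\|W_k\cdots W_1x-x\|\le\eps$ for all $k$. Apply the factors of these products one at a time. By (i) the resulting process converges to some $y$, and $\|y-x\|\le\eps$. Every letter of $\xi$ is applied infinitely often, so $y\in F(\xi)$. As $\eps$ was arbitrary, $x\in F(\xi)$. Now use proposition \ref{prop:type}.

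(ii) $\Rightarrow$ (iii) is proposition \ref{prop:jsr}.

(iii) $\Rightarrow$ (i). The spaces $\bigcap_{t\ge s}\Fix A(t)$ increase with $s$, so they equal one space $F$ for all $s\ge s_0$. Each of these intersections is attained by finitely many of its terms. Hence there are times $s_0<s_1<\dots$ such that all $A(s_{i+1},s_i)$ are rounds for $F$. By (iii) the distance $d_i$ from $x(s_i)$ to $F$ tends to zero. For $h\in F$ the norm $\|x(t)-h\|$ does not increase after time $s_0$. Therefore $\|x(t)-x(s_i)\|\le2d_i$ for $t\ge s_i$, and $x(t)$ converges for every $x(0)$.
\end{proof}

The last step shows that $\lim_tA(t,s_0)$ is a projection onto $F$. In particular the opinions of the inessential persons converge, too. These are the rows which are left open in the convergence theorem of \cite{Lorenz2006}.

Assumption \eqref{eq:delta} cannot be dropped. The set of all positive row-stochastic $2\times2$ matrices satisfies (ii), but a sequence which approaches the transposition fast enough does not converge.

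Often only the admissible communication graphs are given. Then the criterion is purely combinatorial. Let $\Const M$ be the space of vectors $x$ with $x_i=x_j$ for all arcs $i\to j$ of $M$. Its dimension $\omega(M)$ is the number of connected components when directions are ignored.

\begin{corollary}\label{cor:graphs}
Let $\mathcal G$ be a set of directed graphs on $n$ vertices with all loops, and let $0<\delta<1/n$. Let $\Sigma$ consist of all row-stochastic $A$ with graph in $\mathcal G$ and $\minp A\ge\delta$. Then $\Sigma$ is LCP if and only if
\[
g(MN)=\omega(M+N)\qquad\text{for all }M,N\in\Sigma^\sharp .
\]
This condition depends only on $\mathcal G$.
\end{corollary}

\begin{proof}
We always have $\Const(M+N)\subseteq\Fix M\cap\Fix N\subseteq\Fix(MN)$. So the condition implies \eqref{eq:crit}.

Conversely assume \eqref{eq:crit}. Let $A\in\Sigma$ have equal positive entries within each row, and let $x\in\Fix A$. Shifting a little weight from the loop at $i$ to an arc $i\to j$ gives a matrix of the same type in $\Sigma$. It fixes $x$ by proposition \ref{prop:type}, so $x_i=x_j$. Thus $\Fix A=\Const A$, and by the same proposition this holds for all $A\in\Sigma$. The equality passes to all iterated limits, because inductively
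\[
\Fix(MN)=\Const(M+N)\subseteq\Const(MN),\qquad
\Fix M^\infty=\Const M\subseteq\Const M^\infty .
\]
The first of these equations gives the condition. By \eqref{eq:sharp} the types in $\Sigma^\sharp$ depend only on $\mathcal G$.
\end{proof}

The classical conditions are special cases. Type-symmetric and cut-balanced matrices with positive diagonals have no inessential index. This property and the positive diagonal pass to products and limits. Then $MN$ and $M+N$ have the same reachability relation, so $g(MN)=\omega(M+N)$. If instead every graph is rooted, that is $g=1$, then each iterated limit is rooted with a positive diagonal or has a positive column. So both sides equal 1.

\section{The cost of the criterion}\label{sec:cost}

With positive diagonals, consensus under arbitrary switching is tested by looking at each graph alone. Convergence is much harder.

\begin{theorem}\label{thm:pspace}
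Deciding whether a finite set of rational row-stochastic matrices is LCP is PSPACE-complete. It remains so if all diagonals are positive and the positive entries within each row are equal.
\end{theorem}

\begin{proof}
We use that PSPACE equals its nondeterministic version, is closed under complement, and has the truth of quantified Boolean formulas in conjunctive normal form as a complete problem \cite{Papa}.

\emph{Membership.} If $\Sigma$ is not LCP, take a shortest expression $\xi$ with $g(\xi)>\dim F(\xi)$. Let $\eta^\infty$ be a subexpression of $\xi$, and $\zeta^\infty$ a subexpression of $\eta$. Clearly $F(\eta)\subseteq F(\zeta)$. Suppose that equality holds. By minimality $\Fix\zeta=F(\zeta)$, so the columns of $\zeta^\infty$ lie in $F(\eta)$. This property survives multiplication from the right, multiplication from the left by matrices that fix $F(\eta)$ pointwise, and limits. So the columns of $\eta$ lie in $F(\eta)$, and $\eta^2=\eta$. We could then replace $\eta^\infty$ by $\eta$, contrary to minimality.

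Thus the inclusion is strict, and limits are nested at most $n$ deep in $\xi$. A nondeterministic machine can guess $\xi$ symbol by symbol. It stores the type of the partial product at each open depth and the set of letters used. At the end it compares $g(\xi)$ with $\dim F(\xi)$. This takes polynomial space.

\emph{The reduction.} Take a formula $Q_1x_1\dots Q_dx_d\,\Phi$ with $\Phi$ in conjunctive normal form. The persons are a hub $h$, a leader $z$, and \emph{places}, which are arranged in the levels
\[
\{a_1\},\ \{c_1^0,c_1^1\},\ \{b_1^0,b_1^1\},\ \{a_2\},\ \dots,\ \{b_d^0,b_d^1\},\ \{a_{d+1}\},\ \{\text{clauses of }\Phi\}.
\]
A \emph{rule} $(p,P,D)$ for the place $p$ is the matrix with all loops and the arcs
\[
h\to q\ \ (q\in P\cup D),\qquad q\to p\ \ (q\in P),\qquad q\to h\ \ (q\in\{p\}\cup P\cup D),
\]
with equal weights within each row. It \emph{touches} the places in $\{p\}\cup P\cup D$. Let $\Gamma$ consist of the following rules, for $1\le k\le d$ and $e\in\{0,1\}$:
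\begin{itemize}
\item $(a_k,\{c_k^0,c_k^1\},\emptyset)$ if $Q_k=\forall$, and $(a_k,\{c_k^e\},\emptyset)$ if $Q_k=\exists$;
\item $(c_k^e,\{b_k^e\},\emptyset)$, $(b_k^e,\{a_{k+1}\},\emptyset)$ and $(a_{d+1},\{\text{all clauses}\},\emptyset)$;
\item $(p,\emptyset,\{b_k^e\})$ if the clause $p$ contains the literal of $x_k$ which is false for $x_k=e$.
\end{itemize}
Let $C$ have all loops, the arcs $i\to a_1$ for all $i\ne z$, and the arc $a_1\to z$, again with equal weights. We show that $\Gamma\cup\{C\}$ is LCP if and only if the formula is false.

\emph{Expressions over $\Gamma$.} Say that $i$ is \emph{erased} in an expression $\xi$ if some subexpression, possibly $\xi$ itself, has no loop at $i$. Induction on $\xi$ with \eqref{eq:sharp} gives two facts.
\begin{enumerate}
\item[(a)] The hub has a loop. Every place touched by a letter of $\xi$ has an arc to the hub. Every other person is isolated, that is, incident only with its own loop. In particular $h$ is essential and is never erased.
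\item[(b)] If neither $i$ nor $j$ is erased in $\xi$, then an arc $i\to j$ of a letter is an arc of $\xi$. (In products use the loops. In a limit $j$ keeps its loop, so it is essential.)
\end{enumerate}
By (a), $g(\xi)$ is the dimension of the space of vectors which are constant on the hub and the touched places. These vectors lie in $F(\xi)$. So $\Gamma$ satisfies \eqref{eq:crit}.

A \emph{context} $\sigma$ for $a_k$, $c_k^e$ or $b_k^e$ is an assignment to $x_1,\dots,x_{k-1}$. For a clause it is an assignment to all variables. We call $a_k$ \emph{true} under $\sigma$ if $Q_kx_k\dots Q_dx_d\,\Phi$ is true. We call $c_k^e$ and $b_k^e$ true if $a_{k+1}$ is true after adding $x_k=e$. Truth of a clause has its usual meaning. An expression \emph{respects} $\sigma$ if none of its rules has $D=\{b_j^{\sigma(x_j)}\}$ for a variable $x_j$ assigned by $\sigma$.

Given a place $p$ with context $\sigma$, let $\sigma'$ be $\sigma$ with $x_k=e$ added if $p=b_k^e$, and $\sigma'=\sigma$ otherwise. By the choice of rules, $p$ is true under $\sigma$ if and only if some rule $(p,P,D)$ respects $\sigma'$ and has all $q\in P$ true under $\sigma'$. We prove the following by induction from the last level to the first.
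\begin{enumerate}
\item[(c)] If $p$ is true under $\sigma$, then some expression has a zero column $p$, respects $\sigma$, and contains only rules for $p$ and for places of later levels.
\item[(d)] If $p$ is erased in an expression over $\Gamma$ which respects $\sigma$, then $p$ is true under $\sigma$.
\end{enumerate}

For (c), let $O=(p,P,D)$ be a rule as just described. Let $W$ be the product of the expressions given by (c) for the places $q\in P$ and $\sigma'$, with $W=I$ if $P$ is empty. The expression for $q$ touches only $q$, places of later levels, and places $b_j^e$ not excluded by $\sigma'$. So it touches neither $p$ nor another member of $P$. Hence all columns of $W$ in $P$ vanish, and $p$ is isolated in $W$. In $OW$ no arc enters $P$, all arcs into $p$ start in $P\cup\{p\}$, and there is an arc $p\to h$. Thus $p$ is inessential. The limit of the powers of a saturated power of $OW$ has a zero column $p$.

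For (d), take a minimal subexpression without a loop at $p$. It has the form $\eta^\infty$, where $p$ is inessential for $\eta$ and not erased in $\eta$. As $h$ is essential, $\eta$ has no path from $h$ to $p$. By (b) no letter of $\eta$ has the arc $h\to p$. So $\eta$ respects $\sigma'$. Since $p$ is not isolated, some letter of $\eta$ touches it, and this letter must be a rule $(p,P,D)$. Every $q\in P$ is erased in $\eta$, for otherwise (b) would give the path $h\to q\to p$. By induction these $q$ are true under $\sigma'$. So $p$ is true under $\sigma$.

\emph{End of the reduction.} If the formula is true, (c) gives $W\in\Gamma^\sharp$ with a zero column $a_1$. No arc of $CW$ leaves $\{z\}$, and none leaves the complement of $\{a_1,z\}$. Hence $g(CW)\ge2$, while $g(C)=1$. So \eqref{eq:crit} fails.

If the formula is false, (d) shows that every matrix in $\Gamma^\sharp$ has a loop at $a_1$. Proposition \ref{prop:anchor} gives $W_{a_1a_1}\ge c$ for all $W\in\Gamma^+\cup\{I\}$. So all entries in column $z$ of $CWC$ are at least $c/4$. A sequence that uses $C$ infinitely often reaches consensus by the column test. Every other sequence converges because $\Gamma$ is LCP.
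\end{proof}

\section{Discussion on intercommunication intervals}\label{sec:disc}

A set which is not LCP may still lead to consensus if no matrix is neglected forever. Call a sequence in a finite set $\Sigma$ \emph{fair} if it uses each matrix infinitely often. Call $\Sigma$ a \emph{fair consensus set} if every fair sequence reaches consensus. For such a set the intercommunication intervals may be as long as they like.

\begin{proposition}
Two row-stochastic matrices $A,B$ with positive diagonals form a fair consensus set if and only if they satisfy \eqref{eq:crit} and $\Fix A\cap\Fix B=\R\one$. For rational entries this is decidable.
\end{proposition}

\begin{proof}
A sequence which is not fair is eventually constant. It converges because the diagonals are positive. So all fair sequences converge if and only if the pair is LCP. The limit of a fair sequence is a projection onto $\Fix A\cap\Fix B$. Now apply theorem \ref{thm:conv}.
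\end{proof}

One more matrix changes this. Recall that $\Stwo$ is the class of properties of the form $\exists k\,\forall l$ followed by a decidable statement, and that $\Ptwo$ is the class of their negations. If a property is $\Stwo$-complete, then neither it nor its negation is recursively enumerable.

\begin{theorem}\label{thm:fair}
There is an $n$ such that the following holds for triples $A,B,C$ of rational row-stochastic $n\times n$ matrices with positive diagonals and with $C^2$ positive.
\begin{enumerate}
\item[(i)] Being a fair consensus set is $\Stwo$-complete.
\item[(ii)] For every computable $\psi:\N\to\N$ there is a triple with two properties. A sequence reaches consensus whenever there are times $t_0<t_1<\dots$ with $A(t_{i+1},t_i)$ positive and $t_{i+1}-t_i=O(\psi(i))$. But some fair sequence does not converge.
\end{enumerate}
\end{theorem}

Every accumulation that contains $C$ twice is positive. So for fair sequences the intervals in (ii) are intercommunication intervals in the sense of \cite{Lorenz2006}, with a single essential class and no inessential one.

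\subparagraph{Probabilistic automata}
An automaton consists of a finite set $Q$ of states, row-stochastic matrices $P_1,\dots,P_m$ on $Q$, a probability row vector $u$, and a column $f\in[0,1]^Q$, all rational. It accepts a word $w=k_1\dots k_l$ with probability $p(w):=uP_wf$, where $P_w:=P_{k_1}\cdots P_{k_l}$. Its \emph{value} is $\sup_wp(w)$. We put
\[
r(L):=1-\max_{|w|\le L}p(w).
\]
Gimbert and Oualhadj \cite{GO} proved that it is undecidable whether the value is 1. Chadha, Sistla and Viswanathan \cite{CSV} located this problem on the second level of the arithmetical hierarchy. We include a short proof of the form we need, using the repeated trials of \cite{GO}.

\begin{proposition}\label{prop:value}
For some fixed numbers of states and letters, having value less than 1 is $\Stwo$-hard.
\end{proposition}

\begin{proof}
There is an integer polynomial $\pi$ such that the $e$-th recursively enumerable set consists of those $y_0$ for which $\pi(e,y_0,\dots,y_k)=0$ has a solution in nonnegative integers \cite{Mat}. Finiteness of this set is a $\Stwo$-complete property of $e$ \cite{Rogers}. For a word $w$ over $\{0,\dots,k\}$ let $y_i$ count the letters $i$, and put
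\[
\varphi(w):=\pi(e,y_0,\dots,y_k)^2+2^{-y_0}.
\]
The $e$-th set is finite if and only if $\inf\varphi>0$.

Appending a letter acts linearly on the list formed by $2^{-y_0}$ and all monomials in $y$ of degree at most $2\deg\pi$. So $\varphi(w)=aM_wb$ with rational vectors and matrices whose size does not depend on $e$. From any such representation, Turakainen's construction \cite{Tur} computes rational $\kappa,\theta\in(0,\frac12]$ and an automaton, of a size depending only on that of the representation, which accepts $w$ with probability
\[
X(w)=\tfrac12-Y(w)\varphi(w),\qquad\text{where }Y(w):=\kappa\theta^{|w|}.
\]
Also $2Y$ is the acceptance probability of an automaton with two states.

We add two letters $\#$ and $\$$. The new automaton runs these two automata on the subword $w$ read since the last new letter. It also keeps a mode, which starts as 1 or 2 with equal probability. On reading $\#$,
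\begin{itemize}
\item mode 1 is kept with probability $\frac12$;
\item mode 2 is kept with probability $\frac12$ and becomes mode 3 with probability $Y(w)$;
\item mode 3 is kept with probability $X(w)$.
\end{itemize}
With the remaining probability the automaton becomes idle. On reading $\$$ it rejects for good in mode 1, accepts for good in mode 3, and otherwise starts afresh.

Consider a trial in which the subwords $w_1,\dots,w_j$ are closed by $\#$ before $\$$ is read. It rejects with probability $2^{-j-1}$ and accepts with probability $2^{-j-1}q_j$, where $q_0=0$ and
\[
q_j=\bigl(1-2Y(w_j)\varphi(w_j)\bigr)q_{j-1}+2Y(w_j).
\]
This is a convex combination of $q_{j-1}$ and $1/\varphi(w_j)$, with positive weight on the latter. So all $q_j$ are at most $1/\inf\varphi$, and repeating one word $w$ gives $q_j\to1/\varphi(w)$. Since trials can be repeated, the value is $1/(1+\inf\varphi)$.
\end{proof}

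\subparagraph{Three matrices}
We have to simulate an automaton with matrices that never act completely, because of their positive diagonals. Moreover, only two of them are available to choose among all letters. We describe row-stochastic matrices by the moves of a particle, which reads a product from left to right.

Add the letter 0 with $P_0:=I$. This does not change $r$. The persons are
\[
s_0,s_1,s_2,s_3,\quad s',\quad y,y',\quad z,z',\quad\text{and}\quad(v,l,q)\ \text{ for }0\le v\le m,\ 0\le l\le2,\ q\in Q .
\]
Let $H$ be the set of all $(v,0,q)$. Put $A:=\frac12(I+E)$ and $B:=\frac12(I+N)$, with $N$, $E$ and $C$ as follows.
\begin{itemize}
\item $N$ moves $s_l$ to $s_{l+1}$ for $l<3$, and $s_3$ to $(0,0,q)$ with probability $u_q$. It moves $(v,l,q)$ to $(v,l+1,q)$ for $l<2$. From $(v,2,q)$ it moves to $(k,0,q')$ with probability $(P_k)_{qq'}/(m+1)$ for each $k\ne v$, to $y$ with probability $f_q/(m+1)$, and to $y'$ with probability $(1-f_q)/(m+1)$. It moves $y$ to $z$ and $y'$ to $z'$. It leaves $z,z',s'$ in place.
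\item $E$ leaves $s_0,z,z'$ and the members of $H$ in place, and moves $s'$ to $z'$. It moves $(v,1,q)$ to $(v,0,q)$ with probability $v/(4m)$, and $(v,2,q)$ to $(v,0,q)$ with probability $1-v/m$. In all remaining cases it moves to $s_0$.
\item $C$ moves $z$ to $z$ or $s_0$, and $z'$ to $z'$ or $s'$, with probability $\frac12$ each. From any other person it moves to $z'$ with probability $\frac12$, and otherwise to a uniformly chosen person.
\end{itemize}
The diagonals of $A,B,C$ are positive, and $C^2$ is positive. Under $A$ and $B$ the particle never leaves $z$ or $z'$.

\begin{proposition}\label{prop:sound}
If $W$ is a product of at most $L$ factors $A$ and $B$, then all entries in column $z'$ of $CWC$ are at least $r(L)/4$.
\end{proposition}

\begin{proof}
Row $s_0$ of $W$ has the following form. On each block $(v,l,\cdot)$ it is a nonnegative combination of vectors $uP_w$ with $|w|\le L$. On each of the pairs $(y,y')$ and $(z,z')$ it is a nonnegative combination of vectors $(p(w),1-p(w))$ with $|w|\le L$. At $s'$ it vanishes. Indeed, this holds for $W=I$, and multiplication from the right by $I$, $E$ or $N$ preserves it with $L+1$ in place of $L$. Hence $W_{s_0z}\le1-r(L)$.

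It follows that $(CW)_{zz}\le1-r(L)/2$. For $i\ne z$ we have $C_{iz'}\ge\frac12$, and so $(CW)_{iz}\le\frac12$. Thus each row of $CW$ has mass at least $r(L)/2$ outside $z$. The last factor $C$ moves at least half of this mass to $z'$.
\end{proof}

\begin{proposition}\label{prop:complete}
For every word $w$ and every $\eps>0$ there is a product $W$ of $A$ and $B$, containing both, with $W_{s_0z}\ge p(w)-\eps$ and $W_{s'z'}\ge1-\eps$.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the topological closure of the set of products of $A$ and $B$ that contain both. It is a closed semigroup. From $E^2=E$ we get $A^k\to E$. So $G_l:=B^lE\in\mathcal S$ for $l\ge1$. The matrices $G_1,G_2,G_3$ leave $s_0$ in place and move $H$ into $H\cup\{s_0\}$.

First we select a letter. Under $G_1$ and $G_2$ a particle at $(v,0,q)$ either stays or goes to $s_0$. It stays with the probabilities
\[
\frac12+\frac12\cdot\frac v{4m}=\frac{4m+v}{8m}
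\qquad\text{and}\qquad
\frac14+\frac12\cdot\frac v{4m}+\frac14\Bigl(1-\frac vm\Bigr)=\frac{4m-v}{8m}.
\]
For $0\le k\le m$ put $D_k:=G_1^{4m+k}G_2^{4m-k}$. Its probability of staying is proportional to $(4m+v)^{4m+k}(4m-v)^{4m-k}$. The logarithm of this is strictly concave in $v$, with derivative zero at $v=k$. Let $\lambda_k$ be the probability of staying for $v=k$. Then the $H\times H$ block of $\lambda_k^{-j}D_k^j$ tends, as $j\to\infty$, to the coordinate projection onto $(k,0,\cdot)$.

Next we read the word $w=k_1\dots k_l$. By deleting and inserting zeros we may assume that neighbours in $0,k_1,\dots,k_l$ differ. The matrix $G_4$ moves $s_0$ to $(0,0,q)$ with probability $u_q/16$, and otherwise to $s_0$. For $k\ne v$ the block of $G_3$ from $(v,0,\cdot)$ to $(k,0,\cdot)$ is $P_k/(8(m+1))$. So row $s_0$ of
\[
U_j:=G_4\,(G_3D_{k_1}^j)\cdots(G_3D_{k_l}^j)
\]
is supported in $H\cup\{s_0\}$. Its part in $H$, divided by $(\lambda_{k_1}\cdots\lambda_{k_l})^j$, tends to a positive multiple of $uP_w$ placed in a single block. Let $\mu_j$ be the row vector on $Q$ obtained by summing this part over $v$. Then $\mu_j\one>0$ for large $j$, and $\mu_jf/\mu_j\one\to p(w)$.

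Finally we collect the result. The matrix $G_4$ moves $(v,0,q)$ to $z$ with probability $f_q/(16(m+1))$, to $z'$ with probability $(1-f_q)/(16(m+1))$, and otherwise into $H\cup\{s_0\}$. The matrix $G_1$ moves every person into $H\cup\{s_0,z,z'\}$, so $\lim_iG_1^i$ exists and moves $H$ to $s_0$. Put
\[
T_j:=U_j\,G_4\,\lim_iG_1^i\in\mathcal S .
\]
It moves $s'$ to $z'$. Its row $s_0$ is supported in $\{s_0,z,z'\}$, with the entries $\mu_jf/(16(m+1))$ at $z$ and $\mu_j(\one-f)/(16(m+1))$ at $z'$. Hence $(T_j^i)_{s_0z}\to\mu_jf/\mu_j\one$ as $i\to\infty$. Choose $j$ and then $i$ large, and approximate $T_j^i$ by a finite product.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:fair}]
Apply the construction to automata of the size fixed in proposition \ref{prop:value}. This fixes $n$.

If the value is less than 1, then $r$ is bounded away from zero. Every fair sequence reaches consensus by proposition \ref{prop:sound} and the column test.

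If the value is 1, proposition \ref{prop:complete} gives products $W_1,W_2,\dots$ such that the diagonal entries of $CW_i$ at $z$ and $z'$ are at least $1-2^{-i-2}$. Both diagonal entries of $CW_k\cdots CW_1$ then stay above $\frac34$. So this fair sequence does not reach consensus. It does not converge either, since the columns of a limit would lie in $\Fix C=\R\one$. This proves the hardness in (i).

For membership in $\Stwo$ we show that a triple is not a fair consensus set if and only if there are disjoint nonempty sets $S,T$ of persons with the following property. For every rational $\eps>0$ some product containing all three matrices moves each member of $S$ into $S$, and each member of $T$ into $T$, with probability at least $1-\eps$. This is a $\Ptwo$ condition, because there are finitely many pairs $S,T$.

It is sufficient, as we may concatenate such products with errors summing to less than $\frac12$. Conversely, take a fair process whose range does not tend to zero, and let $x^*$ be a limit point. It is not constant. Let $S$ and $T$ be the sets where it is maximal and minimal. Accumulations between distant times at which the process is close to $x^*$ give products $W$ of all three matrices with $\|Wx^*-x^*\|$ arbitrarily small. This forces the property.

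For (ii) we may assume that $\psi$ is positive and nondecreasing. Put $L(i):=i\,\psi(2i+1)$. The automata with $\sum_ir(L(i))<\infty$ form a $\Stwo$ set, since the partial sums are computable rationals. They all have value 1. By proposition \ref{prop:value} the set of automata with value 1 is $\Ptwo$-hard, so it is not in $\Stwo$. Hence some automaton has value 1 and $\sum_ir(L(i))=\infty$.

Its triple has a fair sequence which does not converge. Now take a sequence with intervals as in (ii). A positive accumulation contains $C$, since $A$ and $B$ leave $z$ in place. So for large $i$ the accumulation $A(t_{2i+2},t_{2i})$ contains a block $CWC$ in which $W$ consists of at most $L(i)$ factors $A$ and $B$. Proposition \ref{prop:sound} and the column test give consensus.
\end{proof}

Thus every sufficient condition for fair consensus which can be confirmed by a finite computation misses some fair consensus set of three matrices. This includes conditions that allow an unbounded search for a finite certificate. The same holds for sufficient conditions for failure.

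\section{Conclusion}

Under arbitrary switching, convergence is decided by finitely many zero patterns and spaces of fixed vectors. The two approaches in \cite{Lorenz2006} do combine to a full characterization. For this, the positive minimum of an accumulation has to be replaced by a lower bound on the arcs of an iterated limit, and the joint spectral radius has to be taken modulo the vectors fixed by the matrices in use.

Under fair switching no algorithm decides consensus, even for three matrices with positive diagonals and a fixed number of persons. Nor is there a computable growth rate of the intercommunication intervals whose acceptability implies that of all faster rates. We have not tried to make the number of persons small, and the least number for which undecidability occurs remains open.

\end{document}
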